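# Optimal Calibration of Empirical Likelihood for Random Forests and Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified empirical likelihood (EL) of Chiang, Matsushita and Otsu (2025) is shown there to be pivotal when the number of trees is at least of order $n\kappa$. Here $n$ is the sample size and $\kappa$ is the variance ratio of the base learner. We determine how far this requirement can be lowered when the subsamples may be chosen freely. If all subsamples are fixed before the trees are grown, the sampling variance of a generic ensemble can be estimated ratio consistently if and only if the number of trees grows faster than $\kappa(\log\kappa)^4$. The sample size does not enter. A forest of $B$ trees can thus be calibrated with slightly more than $\sqrt B(\log B)^4$ additional trees, and this order is optimal. Choosing subsamples sequentially helps, but only by logarithmic factors: two rounds reduce the cost to $\kappa(\log\kappa)^3$, and no number of rounds reduces it below $\kappa(\log\kappa)^2$. For honest random forests, polylogarithmically many additional trees make EL pivotal for every diverging forest size.

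## 1 Introduction

A random forest (Breiman, 2001) averages many randomized trees, each grown on a resample of the data. Suppose that it has $B$ trees, grown on subsamples of size $s$ from $n$ observations. Its prediction is then approximately normal with variance

$$\sigma_n^2=\frac{s^2\zeta_1}{n}+\frac{\zeta_s}{B},\tag{1}$$

where $\zeta_s$ is the variance of one tree and $\zeta_1$ is the variance of its first-order projection. The second term is easy to estimate. The cost of inference lies in the first.

Chiang, Matsushita and Otsu (2025), hereafter CMO, describe this cost through the variance ratio $\kappa=\zeta_s/(s\zeta_1)$, assuming that $\kappa\ll n/s$. Their jackknife EL is pivotal when $B\gg n\kappa$, and their modification extends pivotality to $B\asymp n\kappa$. By (1), the prediction itself needs only $B\gg n\kappa/s$. Their inference therefore uses about $s$ times as many trees as the prediction does.

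This paper shows that calibration can be much cheaper than prediction, and finds its exact cost. We grow a few additional trees on randomly thinned copies of common pools of observations, and differentiate their mean output with respect to the thinning rate. Under a fourth moment condition, this estimates $\zeta_1$ from any number $M\gg\kappa(\log\kappa)^4$ of trees. The resulting EL statistic is asymptotically chi-squared whenever $B\to\infty$.

Our main result is the matching lower bound. With $M=O(\kappa(\log\kappa)^4)$ trees, no arrangement of subsamples fixed in advance permits ratio consistent estimation. Below this order, every valid confidence set is, for some learner, longer than the oracle interval by a diverging factor. The hard learners take values $\pm1$ and satisfy the general assumptions of CMO. The proof rests on a dimension-free inequality for Gram matrices of nonnegative vectors, which treats all overlap patterns at once.

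We also study subsamples chosen in response to earlier outputs. The best exponent of the logarithm then lies between two and three. We do not determine it exactly.

### 1.1 Literatures

Normal approximations for subsampled ensembles are due to Mentch and Hooker (2016), Wager and Athey (2018), and Peng, Coleman and Mentch (2022). Wager, Hastie and Efron (2014) proposed Monte Carlo corrections to the jackknife for ensembles with order $n$ trees. Peng, Mentch and Stefanski (2021) proved consistency of an infinitesimal jackknife when $B\gg n\kappa$. They read this as support for the view that the variance of an ensemble is always more expensive than the ensemble. CMO, building on Owen (1988) and Jing, Yuan and Zhou (2009), reach $B\asymp n\kappa$.

Several methods use structured subsamples. Mentch and Hooker (2016) hold one observation fixed across a group of trees. Sexton and Laake (2009) and Athey, Tibshirani and Wager (2019) grow groups of trees within resamples. RoyChowdhury and Lam (2026) avoid variance estimation through a cheap bootstrap, which is valid with a budget of larger order than $n/s$ when $s=o(n^{1/4})$. The closest upper bound is that of Lam and Qian (2022). They use subsampling to estimate the input variance of a fixed simulation model with a budget free of $n$. Here the learner changes with $n$, and the question is the dependence on $\kappa$. We are not aware of an earlier lower bound for this problem that covers all designs. Our access model resembles that of Kim and Barber (2023).

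We borrow several ideas. Isolating a linear component by a signed mixture of noise operators goes back to Pisier (1980). Matulef, O'Donnell, Rubinfeld and Servedio (2010) estimate the degree-one Fourier weight of a Boolean function with a dimension-free number of queries. Polynomial approximation underlies the lower bounds of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our two-round procedure uses a discrete form of stochastic localization (Eldan, 2013; Chen and Eldan, 2022) and the argument behind the level-one inequality (O'Donnell, 2014).

**Notation:** We write $p=s/n$ and $(a)_j=a(a-1)\cdots(a-j+1)$. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The matrix of ones is $J$, the semidefinite order is $\preceq$, and $\phi[R]$ applies a function $\phi$ to each entry of $R$. The Chebyshev polynomials satisfy $T_k(\cos x)=\cos kx$. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$ as $n\to\infty$. Dependence on $n$ is usually suppressed.

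## 2 Calibrated empirical likelihood for ensembles

Let $Z_1,\dots,Z_n$ be i.i.d., and let the kernel $h(z_1,\dots,z_s,\omega)$ be symmetric in its first $s$ arguments. A *tree* is one evaluation $h(Z_\iota,\omega)$ on an $s$-element set $\iota\subset\{1,\dots,n\}$, with fresh auxiliary randomness $\omega$. Define

$$\theta=\mathbb E h,\qquad g(z)=\mathbb E[h\mid Z_1=z]-\theta,\qquad \zeta_s=\mathbb V(h),\qquad \zeta_1=\mathbb Eg^2>0,$$

$$\kappa=\frac{\zeta_s}{s\zeta_1}\ge1,\qquad \tau=\frac{\mathbb Eg^4}{s\zeta_1^2}.$$

An *ordinary forest* consists of trees $h_1,\dots,h_B$ on independent uniform subsamples $\iota_1,\dots,\iota_B$. Their sample mean and variance are $\hat\theta$ and $\hat\zeta_s$.

To estimate $\zeta_1$, take a *pool* $A$ of $s$ indices. A *$q$-tree* keeps each element of $A$ independently with probability $q$, and completes its subsample uniformly from outside $A$. When $p$ is small, its conditional mean is approximately

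$$\theta+qL_A+q^2(\text{second-order terms})+\cdots,\qquad L_A=\sum_{i\in A}g(Z_i).$$

Since $\mathbb EL_A^2=s\zeta_1$, we want the derivative at $q=0$. Let $q_l=\{1-\cos(l\pi/k)\}/4$ for $l=0,\dots,k$. Let $c_l$ be the derivative at zero of the $l$-th Lagrange polynomial for these nodes. Then

$$\sum_lc_lf(q_l)=f'(0)\quad\text{if }\deg f\le k,\qquad \sum_lc_l=0,\qquad\sum_l|c_l|=4k^2.\tag{2}$$

For the last identity, note that $c_l$ has sign $(-1)^{l-1}$ and take $f(q)=T_k(1-4q)$.

> **Algorithm 1 (estimation of $\zeta_1$ with $M=2Gm$ trees).** The inputs are $G\ge1$ and $m\ge2$. Set $k=\lceil\log_2m\rceil$.
>
> 1. Draw pools $A_1,\dots,A_G$ independently and uniformly.
> 2. For each pool, repeat the following independently $m$ times. Draw $q^+$ and $q^-$ with $\mathbb P(q^\pm=q_l)=\max(\pm c_l,0)/(2k^2)$. Record the output of a $q^+$-tree minus that of an independently drawn $q^-$-tree.
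> 3. Let $\hat L_j$ be $2k^2$ times the mean of the differences for pool $A_j$.
> 4. Return $\hat\zeta_1=(sG)^{-1}\sum_j\hat L_j^2$.

**Theorem 1.** *If $s\le n/5$, then*

$$\mathbb E\Big(\sqrt{\hat\zeta_1/\zeta_1}-1\Big)^2\le2(2+\tau)\Big(\frac1G+p\Big)+8p\kappa+\frac{32\kappa k^4}{m}.$$

*In particular, if $\tau=O(1)$ and $p\kappa\to0$, any budget $M\gg\kappa\log^4(2\kappa)$ gives a ratio consistent estimator, on letting $G$ diverge slowly.*

The proof is in Appendix A.2.

We now construct the EL function. Evaluated at $\hat\theta$, the jackknife-after-subsampling pseudo-values of CMO equal

$$V_i=\frac{n(n-1)}{(n-s)B}\sum_{b=1}^Bh_b\big(1\{i\in\iota_b\}-p\big).$$

We keep their device of rescaling the slope of the pseudo-values, and take the scale from Algorithm 1. With $\hat\sigma^2=s^2\hat\zeta_1/n+\hat\zeta_s/B$ and $|V|^2=\sum_iV_i^2$, set

$$\tilde V_i(t)=V_i+\frac{|V|}{n\hat\sigma}(\hat\theta-t),\qquad \ell(t)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda\tilde V_i(t)\}.$$

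**Assumption 1.** (i) $\mathbb Eh^4\le C$ and $\zeta_s\ge c>0$. (ii) $s\to\infty$ and $p\kappa\to0$. (iii) $p\tau\to0$.

Part (ii) is the variance ratio condition of CMO. Part (iii), which they do not impose, is Lyapunov's condition for $\sum_{i\le n}g(Z_i)$.

**Theorem 2.** *Let Assumption 1 hold, with $B\to\infty$ and $G\gg1+\tau$. Suppose that either $m\gg\kappa\log^4(2\kappa)$ or $m\gtrsim\sqrt B\log^4B$. Then $\hat\sigma/\sigma_n\overset p\to1$ and $\ell(\theta)\overset d\to\chi_1^2$.*

The proof is in Appendix A.3. The second choice of $m$ requires no knowledge of $\kappa$. When $\tau$ is bounded and $G$ grows slowly, the additional trees are a vanishing fraction of the forest.

## 3 Lower bounds for arbitrary subsampling designs

Let $Z_i$ be uniform on $[0,1]$. Denote by $\mathcal H(K',K)$ the class of kernels with

$$|h|\le1,\qquad\zeta_s\ge\tfrac12,\qquad\mathbb Eg^4\le4\zeta_1^2,\qquad K'\le\kappa\le K.$$

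A *one-round procedure* sees the data and the subsamples of an ordinary forest of $B\ge0$ trees. It then chooses $M\ge1$ further subsamples by any rule, possibly randomized, and receives all $B+M$ outputs. It knows $K$ and the law of the data, but learns about $h$ only through these outputs.

**Assumption 2.** $K\to\infty$, $pK\to0$, and $K\le s^{r-1}$ for a fixed integer $r\ge2$. In addition, $B\le\min\{p^{-2},\sqrt nK/\log^4K\}$.

Under this assumption, the kernels in $\mathcal H(1,K)$ satisfy our Assumption 1 and Assumptions 1 and 2 of CMO. The bound on $B$ allows $B=0$. When $s\asymp n^\beta$ with $1/2<\beta<1$, it also allows $B\asymp K/p$, the forest size that balances the two terms of (1).

**Theorem 3.** *Let Assumption 2 hold, and consider any one-round procedure.*

*(i) If $M=O(K\log^4K)$, there is $\delta>0$ such that every estimator $\tilde\zeta_1$ satisfies*

$$\liminf_n\sup_{h\in\mathcal H(K/2,K)}\mathbb P\big(|\tilde\zeta_1/\zeta_1-1|>\delta\big)\ge\tfrac13.\tag{3}$$

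*(ii) Suppose that $M\ll K\log^4K$ and $B\ge K/p$. Let $\mathcal C$ be a confidence set with $\liminf_n\inf_{\mathcal H(1,K)}\mathbb P(\theta\in\mathcal C)\ge1-\alpha$. Then there are $L_n\to\infty$ and kernels in $\mathcal H(K/2,K)$ along which*

$$\liminf_n\mathbb P(\operatorname{diam}\mathcal C\ge L_n\sigma_n)\ge1-\alpha.$$

The proof is in Appendix A.5. Part (i) also applies along subsequences. Together with Theorem 1, it shows that uniform ratio consistency on $\mathcal H(1,K)$, or on $\mathcal H(K/2,K)$, is attainable in one round **if and only if**

$$\frac{M}{K(\log K)^4}\to\infty.$$

The order $\sqrt B\log^4B$ in Theorem 2 is optimal as well. Consider any budget rule with $M(B)=o(\sqrt B\log^4B)$. Take $s\asymp n^\beta$ with $1/2<\beta<1$, and put $K=1/(pL)$ and $B=\lceil K/p\rceil\sim LK^2$. If $L\to\infty$ slowly enough, Assumption 2 holds and $M(B)\ll K\log^4K$, so part (ii) applies.

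Theorem 3 concerns generic learners, as do Sections 2 and 3 of CMO. It does not restrict methods that inspect the internal structure of a particular tree algorithm. Trees grown within little bags or bootstrap resamples count towards $M$.

The main step of the proof is the following inequality. Let

$$\phi(\rho)=\sum_{j>r}2^{r-j}\rho^j,\qquad0\le\rho\le1.$$

**Lemma 1.** *Let $X$ be an $M\times n$ matrix with nonnegative entries and rows of norm at most one. Put $Q=X^\top(I+\phi[XX^\top])^{-1}X$. Then*

$$\operatorname{tr}Q\le M,\qquad\|Q\|_F\le\frac{C_rM}{\log^4(2M)},$$

*where $C_r$ depends only on $r$.*

The proof is in Appendix A.4. In our application, the rows of $X$ are normalized indicators of subsamples. The matrix $Q$ is the Fisher information about the first-order projection when the higher-order projections act as Gaussian noise. Without that noise, $\|Q\|_F$ could equal $M$.

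## 4 Sequential subsampling designs

A *sequential procedure* may choose each subsample after seeing all earlier outputs. A *two-round procedure* chooses one batch of subsamples, sees their outputs, and then chooses a second batch. In this section $M$ counts all trees.

**Theorem 4.** *Let Assumption 2 hold with $B=0$.*

*(i) If $K^2s\le n$ and $M\gg K\log^3K$, a two-round procedure estimates $\zeta_1$ ratio consistently, uniformly on $\mathcal H(K/2,K)$.*

*(ii) If $M\ll K\log^2K$, then (3) holds for every sequential procedure, with $\delta=1/10$.*

The proofs are in Appendices A.6 and A.7. Theorems 3(i) and 4(i) concern the same class, so two rounds are strictly more efficient than one.

The first round finds a pool for which $L_A$ lies almost $\sqrt{\log K}$ standard deviations above zero, and the second round measures it. The difficulty is that selection could also make the higher-order projections atypical on this pool. The proof shows that our selection rule does not.

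## 5 Application to honest random forests

Let $Z_i=(X_i,Y_i)$ with $X_i$ uniform on $[0,1]^d$. We work under the conditions of Wager and Athey (2018, Theorem 1). The functions $\mathbb E[Y\mid X=x]$ and $\mathbb E[Y^2\mid X=x]$ are Lipschitz, and $\mathbb V(Y\mid X=x)>0$. The tree is honest, symmetric and $\alpha_0$-regular, with $\alpha_0\le0.2$ and bounded leaf size. Each feature is split with probability at least $\pi_0/d$ at each step. Finally, $s\asymp n^\beta$ with

$$\beta_{\min}:=1-\Big(1+\frac d{\pi_0}\frac{\log\alpha_0^{-1}}{\log(1-\alpha_0)^{-1}}\Big)^{-1}<\beta<1.$$

Let $h$ be the prediction of the tree at $x_0$, and let $\theta_0=\mathbb E[Y\mid X=x_0]$.

**Theorem 5.** *Suppose in addition that $\sup_x\mathbb E[Y^4\mid X=x]<\infty$. Take $G=\lceil(\log n)^{2d+1/2}\rceil$ and $m=\lceil(\log n)^{d+1/2}\rceil$. Then $\hat\zeta_1/\zeta_1\overset p\to1$, and $\ell(\theta_0)\overset d\to\chi^2_1$ for every sequence $B\to\infty$.*

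The proof is in Appendix A.8. Calibration thus costs $O((\log n)^{3d+1})$ trees. The corresponding theorem of CMO requires at least order $n$ trees.

## Appendix A. Proof of main results

### A.1 Hoeffding's decomposition

We have

$$\mathbb E_\omega h(Z_\iota,\omega)=\theta+\sum_{\emptyset\ne S\subset\iota}h_S.$$

Here $h_S$ depends only on $Z_S$ and integrates to zero in each argument. The terms are orthogonal, $h_{\{i\}}=g_i:=g(Z_i)$, and

$$\mathbb Eh_S^2=w_{|S|}\Big/\binom s{|S|},\qquad w_1=s\zeta_1,\qquad\sum_jw_j\le\zeta_s.$$

### A.2 Proof for Theorem 1

Fix a pool $A$. Suppose that $S$ has $a$ elements in $A$ and $b$ outside it. Given that the former are kept, the number of discarded elements is binomial with parameters $s-a$ and $1-q$. Its factorial moments show that a $q$-tree contains $S$ with probability

$$q^a(1-q)^b\frac{(s-a)_b}{(n-s)_b}.$$

Put $c_{a,b}=\sum_lc_lq_l^a(1-q_l)^b$ and $\bar p=s/(n-s)\le1/4$. In $\mathbb E[\hat L\mid Z,A]$, the constant term vanishes and $h_S$ has coefficient $c_{a,b}(s-a)_b/(n-s)_b$.

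By (2), the first-order part is $L_A-\bar p\sum_{i\notin A}g_i$. Its mean square distance from $L_A$ is $\bar pw_1$. The part of order $j\ge2$ has second moment

$$w_j\sum_{a+b=j}\binom jb\frac{(s-a)_b}{(n-s)_b}c_{a,b}^2\le w_j\sum_{a+b=j}\binom jb\bar p^{\,b}c_{a,b}^2.$$

For $j\le k$, the only nonzero coefficients are $c_{1,j-1}=1$ and $c_{0,j}=-j$. The last sum is then $j\bar p^{j-1}+j^2\bar p^j\le3\bar p\le4p$. For $j>k$, it equals

$$\sum_{l,l'}c_lc_{l'}\{q_lq_{l'}+\bar p(1-q_l)(1-q_{l'})\}^j\le16k^42^{-j}\le8k^4/m.$$

The expected conditional variance of $\hat L$ is at most $8k^4\zeta_s/m$. Therefore

$$\mathbb E(\hat L-L_A)^2\le\zeta_s(4p+16k^4/m).\tag{4}$$

Let $\bar w=G^{-1}\sum_jL_{A_j}^2$. If two pools share $t$ indices, the covariance of their squared sums is

$$\mathbb V\Big\{\Big(\sum_{i\le t}g_i\Big)^2\Big\}\le t\,\mathbb Eg^4+2t^2\zeta_1^2\le\frac ts(2+\tau)w_1^2.$$

Independent pools have $\mathbb Et=sp$. Hence

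$$\mathbb E(\sqrt{\bar w}-\sqrt{w_1})^2\le\mathbb V(\bar w)/w_1\le(2+\tau)(G^{-1}+p)w_1.$$

By the triangle inequality in $\mathbb R^G$, the right side of (4) bounds $\mathbb E\{(s\hat\zeta_1)^{1/2}-\bar w^{1/2}\}^2$. Combining the two bounds and dividing by $w_1$ proves the theorem. $\square$

### A.3 Proof for Theorem 2

Put $p_j=(s)_j/(n)_j\le p^j$. Then

$$U:=\mathbb E[h_1\mid Z]=\theta+\sum_Sp_{|S|}h_S,$$

and the part of order $j$ has variance $p_jw_j$. The parts with $j\ge2$ have total variance at most $p^2\zeta_s=o(pw_1)$. By Assumption 1(iii), $(U-\theta)/\sqrt{pw_1}$ is asymptotically standard normal.

The same decomposition, applied to $h^2$, gives $\mathbb V(\mathbb E[h_1^2\mid Z])\le p\,\mathbb Eh^4$. Given $Z$, the ordinary trees are therefore i.i.d. with variance $\zeta_s+o_p(1)$ and fourth moment $O_p(1)$. It follows that $\hat\zeta_s/\zeta_s\overset p\to1$. Moreover, the conditional law of $(\hat\theta-U)/\sqrt{\zeta_s/B}$ converges in probability to the standard normal law. The two limits are independent, so $(\hat\theta-\theta)/\sigma_n\overset d\to N(0,1)$.

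Theorem 1 gives

$$p\,\mathbb E\{(s\hat\zeta_1)^{1/2}-w_1^{1/2}\}^2\le o(pw_1)+32p\zeta_sk^4/m.$$

Under the first condition on $m$, the last term is $o(pw_1)$. Under the second, it is $O(p\zeta_s/\sqrt B)=O(\sqrt{p\kappa}\,\sigma_n^2)$, because $\sigma_n^2\ge2\zeta_s\sqrt{p/(\kappa B)}$. In both cases $\hat\sigma/\sigma_n\overset p\to1$.

Set $t_n=(\hat\theta-\theta)/\hat\sigma$ and $z_i=\tilde V_i(\theta)/|V|$. Since $\sum_iV_i=0$, we have $\sum_iz_i=t_n$ and $\sum_iz_i^2=1+t_n^2/n$. Lemma 2 gives $\max_i|z_i|=o_p(1)$. Thus, uniformly for bounded $\lambda$,

$$\sum_i\log(1+\lambda z_i)=\lambda t_n-\lambda^2/2+o_p(1).$$

Concavity in $\lambda$ yields $\ell(\theta)=t_n^2+o_p(1)$. $\square$

### A.4 Proof for Lemma 1

Denote the rows of $X$ by $x_1,\dots,x_M$. The trace bound follows from $Q\preceq X^\top X$. For the Frobenius bound, we shrink the entries of $X$ by polynomial factors and absorb the difference into the higher-order terms.

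*Step 1: a polynomial.* For an integer $k\ge1$, define

$$F_k(t)=\frac{1-T_k(1-2t)}{2k^2t},\qquad P(t)=1-\{1-F_k(t)\}^r,\qquad\eta=\frac r{k^2}.$$

Since $F_k(\sin^2x)=\{\sin kx/(k\sin x)\}^2$, we have

$$0\le P(t)\le1,\qquad tP(t)\le\eta\qquad(0\le t\le1).\tag{5}$$

Write $P(t)=\sum_j\gamma_jt^j$. Then $\gamma_0=1$, $\gamma_j=0$ for $0<j<r$, and $\deg P\le rk$. The Chebyshev recurrence bounds the sum of the absolute coefficients of $T_k(1-2t)$ by $7^k$. Hence $\sum_j|\gamma_j|\le1+7^{rk}$.

*Step 2: a fixed point.* Let $\mathbb B_+$ be the set of nonnegative vectors of norm at most one. We claim that for any weights $\nu_b\ge0$ there is $a\in\mathbb B_+$ with

$$\Big|\sum_b\nu_bP(\langle a,x_b\rangle)x_b\Big|\le\eta\sum_b\nu_b.\tag{6}$$

We may assume that $\sum_b\nu_b=1$. Let $f(a)$ be the vector on the left. The map $a\mapsto f(a)/\max\{|f(a)|,\eta\}$ sends $\mathbb B_+$ continuously into itself, so Brouwer's theorem gives a fixed point $a$. If $|f(a)|>\eta$, then $a=f(a)/|f(a)|$. In that case (5) gives $|f(a)|=\langle a,f(a)\rangle\le\eta$, a contradiction. This proves (6).

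*Step 3: two applications of (6).* First take unit weights, and call the resulting vector $a_0$. With $\psi_b=P(\langle a_0,x_b\rangle)$, the vector $z=\sum_b\psi_bx_b$ satisfies $|z|\le\eta M$.

Next, for each coordinate $i$, take the weights $\psi_bx_{bi}$, whose sum is $z_i$. Call the resulting vector $a_i$. Define an $M\times n$ matrix $U$ by

$$U_{bi}=x_{bi}\,P(\langle a_0,x_b\rangle)\,P(\langle a_i,x_b\rangle).$$

By (6), row $i$ of $U^\top X$ has norm at most $\eta z_i$. Since $0\le U\le X$ entrywise,

$$\|U^\top U\|_F\le\|U^\top X\|_F\le\eta|z|\le\eta^2M.\tag{7}$$

*Step 4: the remainder.* Let $e_1,\dots,e_n$ be the standard basis, and fix $u\in\mathbb R^n$. Expanding both polynomials gives

$$\{(X-U)u\}_b=-\sum_{(j,j')\ne(0,0)}\gamma_j\gamma_{j'}\Big\langle\sum_iu_i\,e_i\otimes a_0^{\otimes j}\otimes a_i^{\otimes j'},\ x_b^{\otimes(1+j+j')}\Big\rangle.$$

Each sum over $i$ has norm at most $|u|$, because its terms are orthogonal. Thus

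$$(Xu)_b=(Uu)_b+\sum_{j=r+1}^{2rk+1}\langle H_j,x_b^{\otimes j}\rangle$$

for tensors $H_j$ with $\sum_j2^{j-r}|H_j|^2\le C^k|u|^2$. Here $C>1$ depends only on $r$.

Put $\Sigma=I+\phi[XX^\top]$. For $v\in\mathbb R^M$,

$$v^\top\Sigma v=|v|^2+\sum_{j>r}2^{r-j}\Big|\sum_bv_bx_b^{\otimes j}\Big|^2.$$

Cauchy–Schwarz therefore gives $(v^\top Xu)^2\le(v^\top\Sigma v)(|Uu|^2+C^k|u|^2)$. Taking $v=\Sigma^{-1}Xu$ shows that $Q\preceq U^\top U+C^kI$. We multiply by $Q$, take traces and use (7):

$$\|Q\|_F^2\le\eta^2M\|Q\|_F+C^kM.$$

Hence $\|Q\|_F\le r^2M/k^4+(C^kM)^{1/2}$. For large $M$, choose $k=\lfloor\log M/(2\log C)\rfloor$. For bounded $M$, use the trace bound. $\square$

### A.5 Proof for Theorem 3

*A prior on kernels.* Divide $[0,1]$ into $D$ equal cells. Let $\Gamma$ be a centered Gaussian process, indexed by the sets of $s$ cells, with

$$\operatorname{Cov}\{\Gamma(S),\Gamma(S')\}=\epsilon\rho+\phi(\rho),\qquad\rho=|S\cap S'|/s.$$

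This is a covariance function by the Schur product theorem. Independently, draw $\mu\sim N(0,p)$. If $z_1,\dots,z_s$ occupy a set $S$ of $s$ distinct cells, define

$$h(z_1,\dots,z_s,\omega)=\operatorname{sign}\{\mu+\Gamma(S)+\varsigma\omega\},\qquad\omega\sim N(0,1).\tag{8}$$

Otherwise put $h=1$. Each realization of $(\mu,\Gamma)$ is a fixed kernel. We take $D$ so large that Lemma 3 applies and $n^2/D\to0$. That lemma gives $\kappa=(\pi/\epsilon)\{1+o_p(1)\}$ under the prior.

The observations occupy distinct cells with probability tending to one, and we condition on this event. We also reveal the argument of the sign in (8) for every tree. This can only help the procedure. In this proof we set $\varsigma^2=1-\epsilon(1-p)$, and $\mathbb P_\epsilon$ denotes the law of everything observed, averaged over the prior.

By Lemma 4,

$$\operatorname{TV}(\mathbb P_{\epsilon_0},\mathbb P_{\epsilon_1})\lesssim|\epsilon_1-\epsilon_0|\,\Xi,\qquad \Xi=1+\frac B{\sqrt n}+\sqrt{M\Big(1+\frac B{\sqrt n}\Big)}+pM+\frac M{\log^4(2M)}.\tag{9}$$

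Assumption 2 gives $\Xi=O(K)$ in part (i) and $\Xi=o(K)$ in part (ii). Put $\epsilon_0=4/K$.

*Part (i).* Take $\epsilon_1=(1+\eta)\epsilon_0$, with a constant $\eta\in(0,1/2]$ small enough that the distance in (9) is at most $1/4$. By Lemma 3, both priors give $\mathcal H(K/2,K)$ probability tending to one. Under them, $\pi s\zeta_1/\epsilon_0$ converges to $1$ and $1+\eta$, respectively. An estimate with relative error at most $\delta=\eta/5$ therefore identifies the prior, outside an event of vanishing probability. The two error probabilities of any test sum to at least $3/4$. This proves (3).

*Part (ii).* Take $\epsilon_1=L^4\epsilon_0$, where $L\to\infty$ so slowly that $\epsilon_1\Xi\to0$. The two laws are then at distance $o(1)$, and the second prior concentrates on $\mathcal H(1,K)$.

Let $R$ be the matrix of overlap proportions of all $B+M$ subsamples. We have $R\succeq pJ$, since $R-pJ$ is the Gram matrix of the vectors $(1_\iota-p\mathbf 1)/\sqrt s$. Under $\epsilon_1$, given $\mu$ and the subsamples, the revealed values are Gaussian with mean $\mu\mathbf 1$ and covariance at least $\epsilon_1pJ$. The posterior of $\mu$ is thus Gaussian, with variance at least

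$$\{p^{-1}+(\epsilon_1p)^{-1}\}^{-1}\ge\epsilon_1p/2.$$

By Lemma 3, with probability tending to one, $|\mu|\le1$ and $|\theta-\bar\theta(\mu)|\le1/n$. The derivative of $\bar\theta$ is bounded away from zero on $[-1,1]$. Let $\varrho=L\sqrt{p/K}$, which exceeds $1/n$. If $\mathcal C$ has diameter at most $\varrho$ and covers $\theta$, it confines $\mu$ to an observable interval of length $O(\varrho)$. Under the second prior, therefore,

$$\mathbb P(\theta\in\mathcal C,\ \operatorname{diam}\mathcal C\le\varrho)\lesssim\varrho/\sqrt{\epsilon_1p}+o(1)\to0.$$

Coverage now forces $\mathbb P_{\epsilon_1}(\operatorname{diam}\mathcal C>\varrho)\ge1-\alpha-o(1)$. The same bound holds under $\mathbb P_{\epsilon_0}$, and hence for some kernel in $\mathcal H(K/2,K)$. On that class $\sigma_n^2\le3p/K$, so we may take $L_n=L/\sqrt3$. $\square$

### A.6 Proof for Theorem 4 (i)

Fix any sequence of kernels in $\mathcal H(K/2,K)$, so that $w_1\asymp1/K$. By discarding trees, we may assume that $M\le K\log^4K$, and hence $(M+1)s\le n$.

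Let $A=\{1,\dots,s\}$. Every tree will use a subset of $A$, completed with observations that no other tree uses. Given $Z_A$, the tree on the subset with indicator $x\in\{0,1\}^s$ has mean

$$F(x)=\theta+\sum_{\emptyset\ne S\subset A}h_S\prod_{i\in S}x_i.$$

We regard $F$ as a multilinear polynomial, and write $g=(g_1,\dots,g_s)$. Since $\mathbb E\sum_ig_i^4\le4w_1^2/s$,

$$|g|^2=w_1\{1+o_p(1)\},\qquad\max_ig_i^2=O_p(w_1/\sqrt s).$$

*Parameters.* Let $k=\lceil2\log_2K\rceil$. The zeros of $T_k(1-4q)$ are $q_l'=\frac12\sin^2\alpha_l$, where $\alpha_l=(2l-1)\pi/(4k)$ and $l=1,\dots,k$. Let $c_l'$ be the value at zero of the corresponding Lagrange polynomial. Then $|c_l'|=k^{-1}\cot\alpha_l$, so

$$W:=\sum_l\frac{|c_l'|}{\sqrt{q_l'(1-q_l')}}\asymp k.$$

Put $\tilde g=\sum_lc_l'\nabla F(q_l'\mathbf 1)$. Interpolation is exact in degrees below $k$, which gives

$$\mathbb E|\tilde g-g|^2\le W^2\sum_{j>k}j4^{1-j}w_j\lesssim k^3K^{-4}.$$

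Choose $t\to0$ so slowly that $tk\to\infty$ and $tM\gg Kk^3$. Set

$$N=\lceil Kk^3\rceil,\qquad\delta=\sqrt{t/N},\qquad\lambda=N\delta/W.$$

Then $\lambda^2w_1\asymp tk$. Since $k\lesssim\log s$, we also have $\lambda^2\max_i\tilde g_i^2=o_p(1)$.

*First round.* Start from $u=0\in\mathbb R^s$, and repeat the following $N$ times.

1. Choose $l$ with probability $|c_l'|/\{W\sqrt{q_l'(1-q_l')}\}$.
2. Draw independent $x_i\sim\text{Bernoulli}(q_l')$, and grow the tree on $x$.
3. Draw $y\in\{-1,1\}$ with mean equal to the tree's output times $\operatorname{sign}(c_l')$.
4. With $\tilde x_i=(x_i-q_l')/\sqrt{q_l'(1-q_l')}$, replace each $u_i$ by $u_i+\delta y(1-u_i^2)\tilde x_i$.

The subsamples do not depend on the outputs, so this is a single round. Since $\delta\max_i|\tilde x_i|\lesssim\delta k\to0$, the vector $u$ stays in $(-1,1)^s$. At the end, draw independent signs $\chi_i$ with means $u_i$, and let $A^+=\{i:\chi_i=1\}$.

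*The signal in $A^+$.* Condition on $Z_A$. In each step, $\mathbb E[y\tilde x_i]=\tilde g_i/W$. So $u_i$ has drift $(\delta/W)(1-u_i^2)\tilde g_i$, and its increment has second moment at most $\delta^2$. At every step, therefore,

$$\max_i\mathbb E[u_i^2\mid Z_A]\le2t+2\lambda^2\max_i\tilde g_i^2=o_p(1).$$

The total drift of $\langle g,u\rangle$ is thus $\lambda w_1\{1+o_p(1)\}$. Its martingale part has variance at most $t|g|^2$. Both $\langle g,\chi-u\rangle$ and $\sum_ig_i$ are $O_p(\sqrt{w_1})$, and $\lambda\sqrt{w_1}\to\infty$. Consequently,

$$L_{A^+}=\tfrac12\sum_ig_i(1+\chi_i)=\tfrac12\lambda w_1\{1+o_p(1)\}.\tag{10}$$

*Second round.* Apply Steps 2 and 3 of Algorithm 1 to $A^+$, with the present $k$, with $\lfloor M/4\rfloor$ pairs, and with fresh observations completing each tree. This gives

$$\hat L=L_{A^+}+b(\chi)+O_p(k^2/\sqrt M),\qquad b(\chi)=\sum_{S\subset A^+,\,|S|>k}h_S\sum_lc_lq_l^{|S|}.$$

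By the choice of $t$, both $k^2/\sqrt M$ and $1/K$ are $o(\lambda w_1)$. In view of (10), the estimator $2\hat L/(\lambda s)$ is ratio consistent for $\zeta_1$ provided that $\mathbb P(|b(\chi)|>1/K)\to0$.

*The effect of selection.* Given $Z_A$, let $\mathcal E$ be the set of sign vectors with $|b(\chi)|>1/K$. Let $\mathbb E_u$ denote expectation over independent signs with means $u_i$, and put $\Psi(u)=\mathbb E_u1_{\mathcal E}$. For each deterministic $\chi$, orthogonality gives $\mathbb Eb(\chi)^2\le16k^4K^{-4}$. Hence $\Psi(0)\le1/K$ with probability tending to one.

If one step moves $u$ to $u'$, a change of measure gives

$$\Psi(u')=\mathbb E_u\Big[1_{\mathcal E}\prod_i\{1+\delta y\tilde x_i(\chi_i-u_i)\}\Big].$$

Expand the product, and average over $(l,x,y)$. Terms of positive even degree vanish, because $y^2=1$ and the $\tilde x_i$ are independent and centered given $l$. The linear term is $(\delta/W)\langle\tilde g,\chi-u\rangle$. For each $l$, Bessel's inequality gives

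$$\sum_S\Big(\mathbb E\Big[y\prod_{i\in S}\tilde x_i\,\Big|\,l,Z_A\Big]\Big)^2\le1.$$

The remaining terms therefore sum to a function of $\chi$ with $L^2$ norm at most $\delta^3$.

By Hoeffding's inequality, $\langle\tilde g,\chi-u\rangle$ exceeds $z|\tilde g|$ with probability at most $e^{-z^2/2}$. Splitting at $z=\sqrt{2\log K}$ yields

$$\mathbb E[\Psi(u')\mid u,Z_A]\le\Psi(u)+\frac{\delta|\tilde g|}W\{z\Psi(u)+K^{-1}\}+\delta^3.$$

After $N$ steps,

$$\mathbb P(\chi\in\mathcal E\mid Z_A)\le e^{\lambda|\tilde g|z}\{\Psi(0)+\lambda|\tilde g|/K+N\delta^3\}.$$

Here $\lambda|\tilde g|=O_p(\sqrt{tk})$, so the exponent is $o_p(\log K)$. The expression in braces is $O_p(K^{-1/2})$. The conditional probability thus tends to zero in probability, and bounded convergence completes the proof. $\square$

### A.7 Proof for Theorem 4 (ii)

Use the prior (8) with $\varsigma=1$. As before, condition on distinct cells and reveal the arguments of the signs. Also reveal $\mu$ and subtract it. Given the data and the procedure's randomness, each subsample is then a function of the earlier revealed values.

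Let $X$ have rows $1_\iota/\sqrt s$. The revealed vector is $y=X\vartheta+\xi$. Here $\vartheta\sim N(0,\epsilon I_n)$, and $\xi$ is an independent Gaussian process plus noise, with covariance $\Sigma=I+\phi[XX^\top]$ at any fixed design. Multiplying the successive conditional densities shows that the law $\mathbb P_\vartheta$ of $y$ given $\vartheta$ has the $N(X\vartheta,\Sigma)$ density, evaluated at the realized design. The posterior of $\vartheta$ is therefore Gaussian. Write $\hat\vartheta$ for its mean and $\Omega=(\epsilon^{-1}I+Q)^{-1}$ for its covariance, with $Q$ as in Lemma 1.

The chain rule for relative entropy gives

$$2\,\mathbb E\operatorname{KL}(\mathbb P_\vartheta\|\mathbb P_0)=\mathbb E[\vartheta^\top Q\vartheta]=\mathbb E[\operatorname{tr}(Q\Omega)+\hat\vartheta^\top Q\hat\vartheta].$$

We have $\mathbb E[\operatorname{tr}\Omega+|\hat\vartheta|^2]=\epsilon n$. Hence the expected divergence of the posterior from the prior, which is the mutual information between $\vartheta$ and $y$, equals $\frac12\mathbb E\log\det(I+\epsilon Q)$. This is at least $\frac12\mathbb E\operatorname{tr}(Q\Omega)$, because $\log(1+x)\ge x/(1+x)$. In addition,

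$$\mathbb E|\hat\vartheta|^2=\mathbb E\operatorname{tr}(\epsilon I-\Omega)\le\epsilon^2\,\mathbb E\operatorname{tr}Q\le\epsilon^2M.$$

Let $\bar{\mathbb P}_\epsilon$ be the mixture of the laws $\mathbb P_\vartheta$. Subtracting the mutual information, and applying Lemma 1 to each realized design, we obtain

$$\operatorname{KL}(\bar{\mathbb P}_\epsilon\|\mathbb P_0)\le\tfrac12\mathbb E[\hat\vartheta^\top Q\hat\vartheta]\lesssim\frac{\epsilon^2M^2}{\log^4(2M)}.$$

This tends to zero for both $\epsilon=4/K$ and $\epsilon=6/K$. By Pinsker's inequality, the two mixtures are at distance $o(1)$. The argument for Theorem 3(i), with $\eta=1/2$, finishes the proof. $\square$

### A.8 Proof for Theorem 5

Wager and Athey (2018, Theorems 3 and 5 and Corollary 6) prove that

$$|\theta-\theta_0|^2\lesssim s^{1-1/\beta_{\min}},\qquad\kappa\lesssim(\log s)^d.$$

Condition on the features, on $\omega$, and on the responses used for splitting. By honesty, the prediction is then an average of boundedly many independent responses, each following its conditional law. This gives Assumption 1(i).

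Consider the map $f\mapsto(\mathbb E[f\mid Z_i]-\mathbb Ef)_{i\le s}$ from $L^q$ to $\ell^q(L^q)$. Its norm is at most $1$ for $q=2$ and at most $2$ for $q=\infty$. Riesz–Thorin interpolation gives $s\,\mathbb Eg^4\le4\,\mathbb Eh^4$, so $\tau\lesssim\kappa^2\lesssim(\log n)^{2d}$.

The rest of Assumption 1 follows, as do $G\gg1+\tau$ and $m\gg\kappa\log^4(2\kappa)$. Theorem 1 now gives ratio consistency. Finally,

$$|\theta-\theta_0|^2/\sigma_n^2\lesssim n^{1-\beta/\beta_{\min}}(\log n)^d\to0.$$

The last step of Appendix A.3 therefore applies with $\theta_0$ in place of $\theta$. $\square$

## Appendix B. Auxiliary lemmas

**Lemma 2.** *Under Assumption 1, if $B\to\infty$, then $\mathbb P(|V|>0)\to1$ and $\max_i|V_i|/|V|\overset p\to0$.*

**Proof.** Put $\xi_b=h_b(1_{\iota_b}-p\mathbf 1)$. Then $V$ is proportional to $B^{-1}\sum_b\xi_b=\bar\xi+e$, where $\bar\xi=\mathbb E[\xi_1\mid Z]$.

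For $|S|=j$, the coefficient of $h_S$ in $\bar\xi_i$ is $p_j(1-p)$ if $i\in S$, and $-p_j(1-p)j/(n-j)$ otherwise. The first-order part of $\bar\xi_i$ is thus $p(1-p)\frac n{n-1}(g_i-\bar g)$, where $\bar g=n^{-1}\sum_ig_i$. The remainder of $\bar\xi$ has expected squared norm at most $\sum_{j\ge2}2jp^jw_j=o(pw_1)$. Assumption 1(iii) then gives

$$|\bar\xi|^2=pw_1\{1+o_p(1)\},\qquad\max_i\bar\xi_i^2=o_p(pw_1).$$

Let $\Lambda=\mathbb E[\xi_1\xi_1^\top\mid Z]$, which dominates the conditional covariance of $\xi_1$. Then

$$\mathbb E\|\Lambda\|_F^2=\mathbb E\langle\xi_1,\xi_2\rangle^2\le\mathbb Eh^4\cdot\mathbb V(|\iota_1\cap\iota_2|)\lesssim sp.$$

Expand $|e|^2$ as a double sum over trees. The off-diagonal terms total $O_p(\sqrt{sp}/B)$. Since $|\xi_b|^2=s(1-p)h_b^2$ and $|\bar\xi|=O_p(1)$, the diagonal terms total $(s/B)\mathbb Eh^2\{1+o_p(1)\}$. Also, $\mathbb E[\langle\bar\xi,e\rangle^2\mid Z]\le|\bar\xi|^2\|\Lambda\|_F/B$. Hence

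$$|\bar\xi+e|^2=(pw_1+s\,\mathbb Eh^2/B)\{1+o_p(1)\}.$$

Finally,

$$\sum_i\mathbb Ee_i^4\lesssim B^{-3}\sum_i\mathbb E\xi_{1i}^4+B^{-2}\mathbb E\|\Lambda\|_F^2\lesssim s/B^2,$$

so $\max_ie_i^2=o_p(s/B)$. $\square$

**Lemma 3.** *Let Assumption 2 hold, with $1/K\le\epsilon\to0$ and $\varsigma\to1$. Put $v^2=1+\epsilon+\varsigma^2$ and $\bar\theta(\mu)=2\Phi(\mu/v)-1$, where $\Phi$ is the standard normal distribution function. If $D$ grows fast enough, then in probability under the prior (8),*

$$n|\theta-\bar\theta(\mu)|\to0,\qquad\zeta_s\to1,\qquad\pi s\zeta_1/\epsilon\to1,\qquad\mathbb Eg^4/\zeta_1^2\to3.$$

**Proof.** Let $\gamma^2=\epsilon/s+\phi(1/s)$. Since $s\phi(1/s)\le s^{-r}\ll1/K$, we have $s\gamma^2/\epsilon\to1$.

Fix $n$ and $\mu$, and let $D\to\infty$. For $j\le4$, the $j$-th moment of $\mathbb E[h\mid Z_1]$ is the expected product of $j$ trees that share one observation and are otherwise disjoint. With probability tending to one, distinct observations occupy distinct cells. The arguments of the $j$ signs then have variance $v^2$ and pairwise covariance $\gamma^2$ under the prior. The prior mean of this moment thus converges to the $j$-th moment of

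$$Y=2\Phi\Big(\frac{\mu+\gamma\xi}{\sqrt{v^2-\gamma^2}}\Big)-1,\qquad\xi\sim N(0,1).$$

Its prior variance tends to zero. Indeed, two independent such configurations use disjoint cells with probability tending to one, and $\Gamma$ is independent across configurations with disjoint cells.

Thus $\theta$, $\zeta_1$ and $\mathbb Eg^4$ converge in probability to the mean, variance and fourth central moment of $Y$ given $\mu$. By taking $D$ large, we make the errors smaller than any prescribed sequence. The mean of $Y$ is $\bar\theta(\mu)$.

Now let $n\to\infty$, so that $(\mu,\gamma,v^2)\to(0,0,2)$ in probability. By dominated convergence, $\{Y-\bar\theta(\mu)\}/\gamma\to\xi/\sqrt\pi$ in $L^4$ over $\xi$. Since $\zeta_s=1-\theta^2$, all four claims follow. $\square$

**Lemma 4.** *In the setting of Appendix A.5, the bound (9) holds for all $\epsilon_0,\epsilon_1\in[0,1/2]$.*

**Proof.** The data, the subsamples and the procedure's randomness have the same law under both priors. Given them, the revealed vector is centered Gaussian with covariance $\Sigma_\epsilon=\Sigma_0+\epsilon\Delta$, where

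$$\Sigma_0=pJ+\phi[R]+I,\qquad\Delta=R-(1-p)I.$$

Write $\|\Delta\|_\Sigma=\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_F$. This norm decreases as $\Sigma$ increases. The Gaussian entropy formula and Pinsker's inequality bound the conditional total variation by $2\|\Sigma_{\epsilon_1}-\Sigma_{\epsilon_0}\|_{\Sigma_{\epsilon_0}}$. Since $\Sigma_{\epsilon_0}\succeq\Sigma_0/2$, it suffices to show that $\mathbb E\|\Delta\|_{\Sigma_0}\lesssim\Xi$.

List the ordinary trees first. Let $R_0$ be their overlap matrix, and let $X$ have rows $1_\iota/\sqrt s$ for the other $M$ trees. Then

$$\Delta=pJ+\begin{pmatrix}E&H\\H^\top&-pJ-(1-p)I\end{pmatrix}+\begin{pmatrix}0&0\\0&XX^\top\end{pmatrix}.\tag{11}$$

Here $E=R_0-pJ-(1-p)I$ and $H=X_0X^\top$, where $X_0$ has rows $(1_{\iota_b}-p\mathbf 1)/\sqrt s$.

The first term of (11) has norm at most one, because $\Sigma_0\succeq pJ$.

For the second term, use $\Sigma_0\succeq I$. The matrix $E$ has zero diagonal, and its other entries are centered with variance at most $1/n$. So $\mathbb E\|E\|_F\le B/\sqrt n$. Since $X_0X_0^\top=E+(1-p)I$, we have $\|H\|_F^2\le M(1+\|E\|_F)$, however $X$ is chosen. The lower right block has Frobenius norm at most $pM+\sqrt M$.

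For the third term, let $\lambda=\|\phi[R_0]\|$. The overlap $t$ of two ordinary subsamples satisfies $\mathbb E(t)_j\le(sp)^j$, so $\mathbb Et^j\lesssim(sp)^j+sp$ for fixed $j$. Using $\phi(\rho)\le\rho^{r+1}$ and Assumption 2,

$$\mathbb E\|\phi[R_0]-I\|_F^2\lesssim B^2(p^{2r+2}+ps^{-2r-1})\le p^{2r-2}+K^2s^{-2r}\lesssim1.$$

Thus $\mathbb E\lambda\lesssim1$. The triangle inequality for the seminorm defined by $\phi[R]$ gives, for $v=(v_0,v_1)\in\mathbb R^B\times\mathbb R^M$,

$$v_1^\top\phi[XX^\top]v_1\le2v^\top\phi[R]v+2\lambda|v_0|^2.$$

It follows that

$$\Sigma_0\succeq\frac1{2+2\lambda}\begin{pmatrix}I&0\\0&I+\phi[XX^\top]\end{pmatrix}.$$

The third term of (11) therefore has norm at most $(2+2\lambda)\|Q\|_F$. Lemma 1 bounds its expectation by a constant times $M/\log^4(2M)$. Adding the three bounds gives (9). $\square$
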